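# A SHORT PROOF OF MAMMEN'S EXPANSION FOR SMOOTH MONOTONE REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mammen (1991) compared two estimators of a monotone regression function, one that smooths and then isotonises and one that does the reverse, by expanding both up to an error $o_P(n^{-2/3})$. We give a short proof of this expansion under the original assumptions: equidistant design, i.i.d. errors with an exponential moment, a nondecreasing $C^2$ regression function with positive slope at the point of estimation, a continuous, piecewise smooth, symmetric kernel of compact support, and bandwidth $n^{-1/5}$. The proof rests on Brownian scaling and on the fact that the distance from a function to its greatest convex minorant is a maximum of linear functionals. It also identifies the three universal constants of the expansion, proves that they are positive, and shows that two of them are equal.

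## 0. Introduction

A kernel smoother and isotonic regression can be combined in either order. Smoothing first gives an estimator $m_{SI}$ of the type considered by Friedman and Tibshirani (1984). Isotonising first gives the estimator $m_{IS}$ of Mukerjee (1988). The main theorem of Mammen (1991), his Theorem 3, describes how the two differ. Isotonising first adds a bias of order $n^{-2/3}$, shrinks the leading noise term by a factor $1-\varepsilon_n$, and adds an independent noise term of order $n^{-8/15}$. We reprove this theorem in full (Theorem 3 below), together with his Theorems 1 and 2. His variant for discontinuous kernels is not treated.

Mammen's proof, the only one known to us, shows that two random convex minorants have the same vertices with probability tending to 1, and it bounds moments over the segments between vertices. This draws on the analytic description of the vertices by Groeneboom (1989), a tail bound of Prakasa Rao (1969), the theorem of Kiefer and Wolfowitz (1976) and a Girsanov calculation. None of these is needed here, and vertices are never matched or counted.

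Instead we write the gap between a function and its convex minorant as a maximum over chords. For Brownian motion with drift $bt^2/2$, this makes the gap a convex function of $b$, and by scaling its mean is proportional to $b^{-1/3}$. These two facts allow us to linearise in $b$. The extra bias and the shrinkage both come out of this one linearisation, and the ergodic theorem evaluates them. Apart from textbook facts, we quote only the strong approximation of Komlós, Major and Tusnády (1975, 1976) and a central limit theorem for 1-dependent variables.

Several ingredients are borrowed. From Mammen we keep the strong approximation, the integration by parts, the separation of one Gaussian coordinate, and the idea that the kernel estimator is already monotone locally. The stationary gap process, its localisation, and central limit theorems for its integrals were studied by Durot and Tocquet (2003), Kulikov and Lopuhaä (2006, 2008) and Lopuhaä and Musta (2018). Lopuhaä and Musta (2019) applied them to the $L_p$ distance between smoothed isotonic and kernel estimators. We prove directly what we need about this process. Differentiating a scaling relation with respect to the curvature is a device that Pimentel (2014) used for the maximum of Brownian motion minus a parabola.

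## 1. Assumptions

We estimate $m(0)$ from the observations

$$Y_i=m(x_i)+e_i,\qquad x_i=i/n,\quad -n\le i\le n. \tag{1.1}$$

The conditions are those of Mammen (1991).

(1.2) The $e_i$ are i.i.d. with mean $0$ and variance $\sigma^2>0$, and $E\exp(te_i)<\infty$ for all $t$ near $0$.

(1.3) $m\in C^2[-1,1]$, $m'\ge0$ and $m'(0)>0$.

(1.4) $K$ is a continuous symmetric probability density with support in some interval $[-L,L]$. Off a finite set it has a continuous and bounded second derivative.

(1.5) The bandwidth is $h=n^{-1/5}$.

As in the original proof, the probability space is taken large enough to carry a coupling with Brownian motion, and we may enlarge it further. We write $\|\psi\|^2=\int\psi^2$, and "w.h.p." for "with probability tending to 1".

## 2. Construction of the estimates

Let $(Y_i^*)$ be the nondecreasing least squares fit to $(Y_i)$. With $k(s)=h^{-1}K(s/h)$, put

$$m_S(x)=\frac1n\sum_i k(x-x_i)Y_i,\qquad m_{IS}(x)=\frac1n\sum_i k(x-x_i)Y_i^*.$$

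The estimator $m_{SI}$ is the projection of $m_S$ onto the nondecreasing functions in $L_2[-1,1]$.

Write $f^c$ for the greatest convex minorant of $f$ on its domain, and call $Df=f-f^c$ the *gap* of $f$. We use the classical descriptions of the two projections [Barlow, Bartholomew, Bremner and Brunk (1972)]. The cumulative sum diagram of $(Y_i^*)$ is the greatest convex minorant of that of $(Y_i)$. Likewise, $m_{SI}$ is the derivative of the greatest convex minorant of a primitive of $m_S$ on $[-1,1]$.

## 3. Results

**THEOREM 1.** *Under* (1.1)–(1.5), *$m_{SI}(0)=m_S(0)$ with probability tending to 1.*

**THEOREM 2.** *Under* (1.1)–(1.5), *$m_{IS}(0)-m_S(0)=O_P(n^{-8/15})$.*

Let $B$ be a standard two-sided Brownian motion, and let $\zeta$ be the gap of $B(t)+t^2/2$ on $\mathbf R$. Define

$$\mu=E\zeta(0),\qquad c_1=\int_{\mathbf R}\operatorname{cov}(\zeta(0),\zeta(t))\,dt,\qquad c_2=c_3=\mu/3. \tag{3.1}$$

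**THEOREM 3.** *The constants $c_1,c_2,c_3$ are finite and positive. Under* (1.1)–(1.5) *there are independent random variables $U_{1,n}$ and $U_{2,n}$, both with mean zero, such that*

$$m_{SI}(0)=m(0)+\beta_n+U_{1,n}+o_P(n^{-2/3}), \tag{3.2}$$

$$m_{IS}(0)=m(0)+\beta_n+\delta_n+(1-\varepsilon_n)U_{1,n}+U_{2,n}+o_P(n^{-2/3}). \tag{3.3}$$

*Here*

$$\begin{aligned}
\beta_n&=Em_S(0)-m(0)=\tfrac12m''(0)\int t^2K(t)\,dt\;n^{-2/5}+o(n^{-2/5}),\\
\delta_n&=c_3\,\sigma^{4/3}m''(0)\,m'(0)^{-4/3}\,n^{-2/3},\\
\varepsilon_n&=c_2\,\sigma^{4/3}m'(0)^{-4/3}\,\|K'\|^2\|K\|^{-2}\,n^{-4/15}.
\end{aligned}$$

*The variable $n^{2/5}U_{1,n}$ has the law $N(0,\sigma^2\|K\|^2)$, and $n^{8/15}U_{2,n}$ converges in law to $N(0,\,c_1\sigma^{10/3}m'(0)^{-4/3}\|K'\|^2)$.*

## 4. Interpretation of the results

**REMARK 1.** The terms $\delta_n$ and $-\varepsilon_nU_{1,n}$ have a common cause. The mean gap is locally proportional to the slope of the signal raised to the power $-1/3$. Across the smoothing window this slope is perturbed by $m''(0)$, and also by the component of the noise in the direction of $k$. The gap responds in the same way to both perturbations, so $c_2=c_3$. Mammen's Monte Carlo estimates of these two constants differ, but they were computed from only 60 observations.

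**REMARK 2.** Suppose $m''(0)\ne0$ and $K$ is scaled to minimise the first order mean squared error. Mammen's Remark 1 compares the second moments of the two expansions and finds that $m_{IS}$ is better exactly when

$$\frac{\|K\|^2}{\|K'\|^2\int t^2K(t)\,dt}<\frac{2c_2-c_1}{c_3}.$$

By Theorem 3 the right side is $2-c_1/c_2$, which is less than 2. The left side is $2$ for the triangle kernel and $7/3$ for the quartic kernel. So the criterion fails for both, as his simulations suggested.

## 5. Proof of the theorems

Put $a=m'(0)$. By (1.4), $K$ is Lipschitz, $K'$ has bounded variation, $\int K'=0$ and $\int xK'(x)\,dx=-1$. Also $\int|k'|=O(h^{-1})$, and the total variation of $k'$ is $O(h^{-2})$. For $s\in\mathbf R$ let

$$P_n(s)=\frac1n\sum_{x_i\le s}Y_i,\qquad P_n^*(s)=\frac1n\sum_{x_i\le s}Y_i^*,\qquad M(s)=\int_{[-1,1]\cap(-\infty,s]}m.$$

Then $\sup|EP_n-M|=O(1/n)$, and integration by parts gives

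$$m_S(x)=\int k'(x-s)P_n(s)\,ds,\qquad m_{IS}(x)=\int k'(x-s)P_n^*(s)\,ds. \tag{5.1}$$

**PROOF OF THEOREM 1.** Let

$$\bar m(x)=\int k'(x-s)M(s)\,ds=\int_{-1}^1k(x-s)m(s)\,ds.$$

Kolmogorov's inequality gives $\sup|P_n-M|=O_P(n^{-1/2})$. By (5.1), the function $m_S-\bar m$ therefore has supremum norm $O_P(n^{-1/2}h^{-1})$ and Lipschitz constant $O_P(n^{-1/2}h^{-2})$. Both are $o_P(1)$.

Fix $d>0$ with $m'\ge a/2$ on $[-2d,2d]$. For large $n$ we have $\bar m'\ge a/2$ on $[-d,d]$, so w.h.p. $m_S$ increases there. In that case

$$F(x)=\int_0^x\{m_S(s)-m_S(0)\}\,ds$$

is nonnegative on $[-d,d]$. Since $\bar m\to m$ boundedly on $(-1,1)$, $F$ converges in probability, uniformly on $[-1,1]$, to $\int_0^x\{m(s)-m(0)\}\,ds$. This limit has a positive lower bound on $d\le|x|\le1$.

Hence w.h.p. $F\ge0$ on $[-1,1]$, and so $0\le F^c\le F$. As $F(0)=F'(0)=0$, it follows that $m_{SI}(0)-m_S(0)=(F^c)'(0)=0$. □

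**PROOF OF THEOREM 2.** Subtract (3.2) from (3.3) and apply Theorem 1. □

**PROOF OF THEOREM 3.** We first collect some facts about gaps. We then reduce the theorem to three statements, (5.10)–(5.12), which are proved last.

*Gaps and chords.* Let $f$ be continuous on a compact interval, or on $\mathbf R$ with $f(s)/|s|\to\infty$ as $|s|\to\infty$. Then

$$Df(t)=\max_{u\le t\le v}\left\{f(t)-\frac{(v-t)f(u)+(t-u)f(v)}{v-u}\right\}, \tag{5.2}$$

where the expression in braces is $0$ if $u=v$. The maximum is attained at the nearest points $u\le t\le v$ where $f$ touches $f^c$. Thus $Df(t)$ is convex in $f$, and adding an affine function to $f$ does not change it.

Let $D_Rf(t)$ be the same maximum restricted to $u,v\in[t-R,t+R]$. If $p$ has a Lipschitz derivative, the error bound for linear interpolation gives

$$|D_R(f+p)(t)-D_Rf(t)|\le\tfrac12R^2\operatorname*{ess\,sup}_{|s-t|\le R}|p''(s)|. \tag{5.3}$$

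For a standard two-sided Brownian motion $B$, put

$$\xi(t)=\sup_{s\in\mathbf R}\frac{|B(t+s)-B(t)|}{1+|s|},\qquad \rho(t)=2+20\,\xi(t).$$

The probability that $B$ crosses the line $z(1+s)$, $s\ge0$, is $e^{-2z^2}$. So $\Pr(\xi(t)>z)\le4e^{-2z^2}$, and $\rho(t)$ has moments of all orders.

**LEMMA.** *Let $\phi$ be a continuous convex function on a compact interval, or a convex parabola on $\mathbf R$. Suppose that $[t-\rho(t),t+\rho(t)]$ lies in the domain of $\phi$ and that $\phi(s)-s^2/4$ is convex there. Then*

$$D(B+\phi)(t)=D_{\rho(t)}(B+\phi)(t).$$

*Proof.* After a translation, $t=0$ and $B(0)=\phi(0)=0$. Write $f=B+\phi$, $\xi=\xi(0)$ and $\rho=\rho(0)$. Let $u\le0\le v$ be the nearest contact points of $f$ and $f^c$, and suppose that $v>\rho$.

On $[u,v]$ the function $f$ lies above its chord, whose slope we call $\lambda$. Using this at the points $0$ and $1$, together with the convexity of $\phi$, we get

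$$\frac{\phi(\rho)}\rho-2\xi\;\le\;\frac{f(v)-f(0)}v\;\le\;\lambda\;\le\;\frac{f(1)-f(u)}{1-u}\;\le\;\phi(1)+3\xi.$$

But convexity of $\phi(s)-s^2/4$ on $[0,\rho]$ gives $\phi(\rho)/\rho-\phi(1)\ge(\rho-1)/4>5\xi$, a contradiction. So $v\le\rho$, and by symmetry $u\ge-\rho$. □

For $b>0$ let $G(t,b)$ be the gap at $t$ of the function $s\mapsto B(s)+bs^2/2$. In particular $\zeta(t)=G(t,1)$. Since affine terms do not matter, $G(t,b)$ is a fixed functional of $B(t+\cdot)-B(t)$, and so is $\rho(t)$. These processes are therefore jointly stationary and ergodic in $t$.

For $b\ge1/2$ the lemma gives $G(t,b)\le D_{\rho(t)}B(t)\le\xi(t)(1+\rho(t))$. Under the substitution $s=b^{-2/3}s'$, the process $B(s)+bs^2/2$ becomes $b^{-1/3}$ times a copy of $B(s')+s'^2/2$. Hence

$$0\le G(t,b)\le\rho(t)^2,\qquad EG(t,b)=\mu\,b^{-1/3}\qquad(b\ge1/2). \tag{5.4}$$

*Gaussian approximation.* By Komlós, Major and Tusnády (1975, 1976), under (1.2) there is a standard Brownian motion $V$, which we take two-sided, such that

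$$\max_{1\le j\le2n+1}\Big|\sum_{i=-n}^{j-n-1}e_i-\sigma V(j)\Big|=O_P(\log n).$$

Put $S(s)=M(s)+\sigma n^{-1}V(n+ns)$ for $|s|\le1$. We claim that

$$\sup_{[-1,1]}|P_n-S|+\sup_{[-1,1]}|P_n^*-S^c|=O_P(n^{-1}\log n). \tag{5.5}$$

The bound on the first term holds because $V$ oscillates by $O_P(\log n)$ on the unit subintervals of $[0,2n+1]$. For the second term, draw the cumulative sum diagrams of $(Y_i/n)$ and $(Y_i^*/n)$ as polygons over $2n+1$ equal subintervals of $[-1,1]$. They differ from $P_n$ and $P_n^*$ by at most $\max|Y_i|/n=O_P(n^{-1}\log n)$. The second polygon is the convex minorant of the first, and taking convex minorants does not increase uniform distances. This proves (5.5).

We now rescale. Put

$$\ell=(\sigma/a)^{2/3}n^{-1/3},\qquad N=h/\ell,\qquad W(t)=\frac{V(n+n\ell t)-V(n)}{(n\ell)^{1/2}}.$$

Then $W$ is a standard two-sided Brownian motion, $N\to\infty$, $a\ell^2=\sigma(\ell/n)^{1/2}$ and $N^{-3/2}=\sigma h/a$. Up to an additive constant, $S(\ell t)=a\ell^2f(t)$, where from now on

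$$f(t)=W(t)+\frac{M(\ell t)}{a\ell^2},\qquad|t|\le1/\ell.$$

Define

$$g(t)=\frac{1}{N^{1/2}\|K\|}\int_0^tK(s/N)\,ds,\qquad X=\int g'\,dW,\qquad U_{1,n}=\sigma h^2\|K\|\,X.$$

The variable $X$ is standard normal, and $U_{1,n}=\int k\,d(S-M)$. Insert (5.5) into (5.1), using that $k'$ is odd and $\int|k'|=O(h^{-1})$. This gives

$$m_S(0)=Em_S(0)+U_{1,n}+O_P(n^{-4/5}\log n), \tag{5.6}$$

$$m_{IS}(0)-m_S(0)=\frac{a\ell^2}h\int K'(x)\,Df(Nx)\,dx+O_P(n^{-4/5}\log n). \tag{5.7}$$

Theorem 1 and (5.6) prove (3.2). The expansion of $\beta_n$ follows from $Em_S(0)=\int km+O(n^{-4/5})$ and Taylor's formula.

*Resampling one coordinate.* Let $\tilde X$ be standard normal and independent of $W$, and put

$$B=W+(\tilde X-X)g,\qquad\tilde U=\sigma h^2\|K\|\,\tilde X.$$

Since $\operatorname{cov}(W(t),X)=g(t)$, the process $W-Xg$ is independent of $X$. Therefore $B$ is a standard two-sided Brownian motion, and **the pair $(B,\tilde U)$ is independent of $U_{1,n}$**. From now on $\rho$, $G$ and $\zeta$ are built from this $B$.

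We have $f=B+\phi$ with $\phi(t)=M(\ell t)/(a\ell^2)+(X-\tilde X)g(t)$. The derivative $\phi'$ is Lipschitz, and off a finite set

$$\phi''(Nx)=\frac{m'(hx)}a+h\theta K'(x),\qquad\theta=\frac{\sigma(X-\tilde X)}{a\|K\|}=\frac{U_{1,n}-\tilde U}{ah^2\|K\|^2}. \tag{5.8}$$

Note that $\theta=O_P(1)$. Put

$$q(x)=\frac{m''(0)}a\,x+\theta K'(x). \tag{5.9}$$

W.h.p. $1+hq\ge1/2$ on $[-L,L]$, so the integrals below are defined. We shall prove:

$$\int K'(x)\,\{Df(Nx)-G(Nx,1+hq(x))\}\,dx=o_P(h), \tag{5.10}$$

$$\int K'(x)\,\{G(Nx,1+hq(x))-\zeta(Nx)\}\,dx=-\frac{\mu h}3\int K'q+o_P(h), \tag{5.11}$$

$$0<c_1<\infty\quad\text{and}\quad N^{1/2}\int K'(x)\zeta(Nx)\,dx\;\xrightarrow{d}\;N(0,c_1\|K'\|^2). \tag{5.12}$$

These statements imply the theorem. Indeed, $\int K'q=-m''(0)/a+\theta\|K'\|^2$, so

$$-\frac{\mu a\ell^2}3\int K'q=\frac\mu3\ell^2m''(0)-\frac\mu3\,\frac{\ell^2\|K'\|^2}{h^2\|K\|^2}\,(U_{1,n}-\tilde U)=\delta_n-\varepsilon_nU_{1,n}+\varepsilon_n\tilde U.$$

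Thus (5.6), (5.7), (5.10) and (5.11) give (3.3) with

$$U_{2,n}=\frac{a\ell^2}h\int K'(x)\zeta(Nx)\,dx+\varepsilon_n\tilde U.$$

This variable is a function of $(B,\tilde U)$, so it is independent of $U_{1,n}$. Its mean is zero because $\zeta$ is stationary and $\int K'=0$. Its limit law follows from (5.12), since $\varepsilon_n\tilde U=O_P(n^{-2/3})$ and

$$(a\ell^2/h)^2N^{-1}=\sigma^{10/3}a^{-4/3}n^{-16/15}.$$

Finally, $\zeta\ge0$ and $c_1>0$ force $\mu>0$.

*Proof of* (5.10). If $|t-j|\le1$, then $\xi(t)\le4\xi(j)$ by the triangle inequality. Summing $\xi(j)^2$ over the integers $|j|\le LN$ shows that $\sup_{|t|\le LN}\rho(t)=O_P(N^{1/2})$. With $r=N^{-1/3}$, this supremum is w.h.p. at most $rN$.

By (5.8), w.h.p. $\phi''\ge1/2$ on $[-(L+1)N,(L+1)N]$. Outside this interval $\phi''=m'(\ell t)/a\ge0$, so $\phi$ is convex. Hence w.h.p., for all $|x|\le L$, the lemma applies at $t=Nx$ both to $\phi$ and to the parabola with second derivative $1+hq(x)$. Then (5.3) gives

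$$|Df(Nx)-G(Nx,1+hq(x))|\le h\,(1+|\theta|)\,\rho(Nx)^2\,\omega_n(x),$$

where

$$\omega_n(x)=\operatorname*{ess\,sup}_{|z-x|\le r}\left\{\left|\frac{m'(hz)-a}{ah}-\frac{m''(0)\,x}a\right|+|K'(z)-K'(x)|\right\}.$$

The functions $\omega_n$ are deterministic and uniformly bounded on $[-L,L]$, and they tend to $0$ off a finite set. Therefore

$$E\int|K'(x)|\,\rho(Nx)^2\,\omega_n(x)\,dx=E\rho(0)^2\int|K'|\,\omega_n\to0,$$

which proves (5.10).

*Proof of* (5.11). By (5.2), $G(t,b)$ is convex in $b$. Let $A(t)$ be its right derivative at $b=1$. The process $A$ is stationary and ergodic. It is integrable by (5.4), because it lies between two difference quotients. The remainder

$$\Delta(t,y)=G(t,1+y)-\zeta(t)-yA(t),\qquad|y|\le1/2,$$

is nonnegative and convex in $y$. By (5.4),

$$0\le E\Delta(t,y)=\mu\{(1+y)^{-1/3}-1\}-y\,EA(0).$$

This holds for $y$ of both signs, so $EA(0)=-\mu/3$, and consequently $E\Delta(t,y)=O(y^2)$.

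Take $\eta=h^{2/3}$. W.h.p. $h|q|\le\eta$ on $[-L,L]$, and then

$$0\le\Delta(Nx,hq(x))\le\Delta(Nx,\eta)+\Delta(Nx,-\eta).$$

The right side has mean $O(h^{4/3})$. So the left side of (5.11) equals

$$h\int K'(x)q(x)A(Nx)\,dx+O_P(h^{4/3}).$$

By the $L_1$ ergodic theorem, $\int\psi(x)A(Nx)\,dx\to-(\mu/3)\int\psi$ in mean for step functions $\psi$. This extends to all integrable $\psi$, since $E|\int\psi(x)A(Nx)\,dx|\le E|A(0)|\int|\psi|$. Apply it to $\psi(x)=xK'(x)$ and to $\psi=(K')^2$. As $\theta=O_P(1)$, (5.11) follows.

*Proof of* (5.12). Let $\zeta_R(t)$ be $D_R$ applied at $t$ to $B(s)+s^2/2$. This process is stationary, and $\zeta_R(t)$ depends only on the increments of $B$ in $[t-R,t+R]$. We have $0\le\zeta_R\le\zeta\le\rho^2$, and the lemma shows that $\zeta_R(t)=\zeta(t)$ when $\rho(t)\le R$. Since $\rho$ has all moments,

$$\{E(\zeta(t)-\zeta_R(t))^2\}^{1/2}=O(R^{-3}). \tag{5.13}$$

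For $R=|t|/2$ the variables $\zeta_R(0)$ and $\zeta_R(t)$ are independent. So the bounded function $\gamma(t)=\operatorname{cov}(\zeta(0),\zeta(t))$ is $O(|t|^{-3})$, and hence integrable. For bounded $\psi$ of compact support, dominated convergence gives

$$\operatorname{var}\Big(N^{1/2}\!\int\psi(x)\zeta(Nx)\,dx\Big)=\int\gamma(t)\int\psi(x)\psi(x+t/N)\,dx\,dt\to c_1\|\psi\|^2. \tag{5.14}$$

Next we show that $c_1>0$. For integers $j$, consider the tent functions and midpoint displacements of Lévy's construction,

$$\Lambda_j(s)=\min(s-j,\,j+1-s)^+,\qquad\chi_j=\int\Lambda_j'\,dB.$$

The $\chi_j$ are i.i.d. standard normal, and $B-\chi_j\Lambda_j$ is independent of $\chi_j$. By (5.2), the function $H(y)=E(\zeta(t)\mid\chi_j=y)$ is therefore nonnegative and convex. Let $H_0$ be the affine function that agrees with $H$ at $\pm1$. Then $(H-H_0)(y)\,(y^2-1)\ge0$ for all $y$, so

$$\operatorname{cov}(\zeta(t),\chi_j^2)=E\{(H-H_0)(\chi_j)\,(\chi_j^2-1)\}\ge0,$$

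with equality only if $H$ is affine.

If $j<t<j+1$, the choice $u=j$, $v=j+1$ in (5.2) gives $H(y)\ge y\Lambda_j(t)-1/8$. A nonnegative unbounded function on $\mathbf R$ is not affine, so

$$\kappa=\int_j^{j+1}\operatorname{cov}(\zeta(t),\chi_j^2)\,dt>0.$$

By stationarity $\kappa$ does not depend on $j$. The variables $(\chi_j^2-1)/\sqrt2$ are orthonormal, and Bessel's inequality gives, for positive integers $T$,

$$\operatorname{var}\int_0^T\zeta(t)\,dt\ge\frac12\sum_{j=0}^{T-1}\Big(\int_0^T\operatorname{cov}(\zeta(t),\chi_j^2)\,dt\Big)^2\ge\frac{T\kappa^2}2.$$

Now (5.14) with $\psi=1_{[0,1]}$ yields $c_1\ge\kappa^2/2>0$.

It remains to prove asymptotic normality. Take $R=N^{1/5}$. By (5.13), replacing $\zeta$ by $\zeta_R$ changes the variable in (5.12) by $O(N^{1/2}R^{-3})=o(1)$ in $L_2$. Since $\int K'=0$, the new variable is $\sum_jT_j$, where

$$T_j=N^{-1/2}\int_{2jR}^{2(j+1)R}K'(t/N)\,\{\zeta_R(t)-E\zeta_R(t)\}\,dt.$$

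The $T_j$ are centred and 1-dependent. Only $O(N/R)$ of them are nonzero, and $E|T_j|^3=O(R^3N^{-3/2})$ uniformly in $j$. Hence $\sum E|T_j|^3=O(N^{-1/10})$, while $\operatorname{var}\sum T_j\to c_1\|K'\|^2>0$ by (5.14).

For centred 1-dependent variables whose sum has variance 1, the Kolmogorov distance of the sum from $N(0,1)$ is at most an absolute constant times the sum of the third absolute moments [Chen and Shao (2004), Theorem 2.6]. This proves (5.12), and with it the theorem. □

## REFERENCES

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference Under Order Restrictions.* Wiley, New York.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Ann. Probab.* **32** 1985–2028.

Durot, C. and Tocquet, A.-S. (2003). On the distance between the empirical process and its concave majorant in a monotone regression framework. *Ann. Inst. H. Poincaré Probab. Statist.* **39** 217–240.

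Friedman, J. and Tibshirani, R. (1984). The monotone smoothing of scatterplots. *Technometrics* **26** 243–250.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* **81** 79–109.

Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. *Z. Wahrsch. Verw. Gebiete* **32** 111–131; **34** 33–58.

Kulikov, V. N. and Lopuhaä, H. P. (2006). The limit process of the difference between the empirical distribution function and its concave majorant. *Statist. Probab. Lett.* **76** 1781–1786.

Kulikov, V. N. and Lopuhaä, H. P. (2008). Distribution of global measures of deviation between the empirical distribution function and its concave majorant. *J. Theoret. Probab.* **21** 356–377.

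Lopuhaä, H. P. and Musta, E. (2018). The distance between a naive cumulative estimator and its least concave majorant. *Statist. Probab. Lett.* **139** 119–128. arXiv:1706.05173.

Lopuhaä, H. P. and Musta, E. (2019). Central limit theorems for the $L_p$-error of smooth isotonic estimators. *Electron. J. Stat.* **13** 1031–1098.

Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* **19** 724–740.

Mukerjee, H. (1988). Monotone nonparametric regression. *Ann. Statist.* **16** 741–750.

Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* **51** 152–161. arXiv:1207.4469.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31** 23–36.
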